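# Sharp Privacy Rates of Gaussian Process Thompson Sampling with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much Gaussian process Thompson sampling (GP-TS) reveals about one observed response. Maciazek (2026) proved that $T$ rounds with a Matérn-$\nu$ kernel in dimension $d$ are differentially private with $\varepsilon=O(T^{2\nu/(2\nu+d)})$, even if every sampled path is released. We show that this exponent is optimal for all $\nu>2$, even if only the actions are released. Our example is an explicit, non-adaptive sequence of response functions that tend uniformly to zero, yet with positive probability confine the algorithm to a shrinking ball forever. Stochastic responses leak polynomially less. For noisy values of any non-constant objective in the kernel's RKHS, the exact exponent for releasing the paths is $(2\nu-d)/(2\nu+d)$ when $\nu>d/2$, and the loss is $O(\log^2T)$ otherwise. Finally, for the one-dimensional exponential kernel we lower the worst-case guarantee from $O(\sqrt T)$ to $O(\log^2T)$.

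## 1 INTRODUCTION

GP-TS draws a function from the current posterior, queries its maximiser and repeats. Maciazek (2026) showed that the randomness of these draws already gives differential privacy (DP). Round $t$ costs at most a constant times $\sigma_t^{-2}$, where $\sigma_t^2$ scales the posterior covariance. The standard schedule makes $\sigma_t$ grow polynomially for Matérn kernels, so the total cost is sublinear.

There are two reasons to expect a much better bound. First, the analysis lets an old response keep a constant influence on the posterior forever, although a growing $\sigma_t$ should force the exploration that dilutes it. Second, it pays for releasing whole paths, whereas an observer usually sees only their maximisers. We prove that the first reason is valid for stochastic responses, and that for smooth Matérn kernels neither reason improves the worst-case exponent.

**Threat Model and Main Contributions.** The kernel and hyperparameters are public. The observer knows how every response but one is generated, and sees either the paths or only the actions.

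1. For $\nu>2$ we prove that the bound $\sum_t\sigma_t^{-2}$ is attained up to a factor $T^{o(1)}$ by the actions alone (Theorem 3.1). This covers Matérn-5/2 in every dimension, and all regular schedules growing polynomially more slowly than $\sqrt t$.
2. For stochastic responses we find the exact exponent of the path release for all $\nu$ and $d$ (Theorem 4.1).
3. We show that some smoothness is needed in Theorem 3.1: the exponential kernel on an interval has polylogarithmic worst-case loss (Theorem 4.2).

For example, with Matérn-5/2 in the plane the worst-case loss is $T^{5/7+o(1)}$ and the stochastic loss is $T^{3/7+o(1)}$. For $d\ge5$ the former is polynomial and the latter is polylogarithmic.

**Prior Work.** The closest work is Maciazek (2026, Appendix B.4), whose upper bound we match or improve. The lower bounds in that paper concern a single draw from a freely chosen design. Here the algorithm chooses the design, and controlling that choice is the main difficulty. For finitely many independent arms, Ou et al. (2024) bound the privacy loss of Thompson sampling by composition, Hu et al. (2025) improve the privacy–regret tradeoff, and Tossou and Dimitrakakis (2018) report a loss of $O(\log^2T)$ for the actions.

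Several ideas have earlier relatives. Guo et al. (2022) estimate mean rewards from a learner's actions. The action spread $t^{-1/4}$ corresponds to the $\sqrt t$ growth of the design matrix studied by Banerjee et al. (2023). Lai and Robbins (1982) show that greedy least squares can stop learning with positive probability, and Han and Scarlett (2022) steer GP bandits by poisoning responses. Our stability proof is a lock-in argument in the sense of Borkar (2002). Appendix C adapts the optimism argument of Agrawal and Goyal (2013) and uses bump functions in the manner of Scarlett et al. (2017).

## 2 PROBLEM SETUP

Let $\Omega=[-1,1]^d$, let $k$ be an isotropic Matérn-$\nu$ kernel with $k(x,x)=1$, and fix a ridge $r>0$. After actions $X=(x_1,\dots,x_t)$ with Gram matrix $K$ and responses $y$, set
$$\mu_t(x)=k(x,X)(K+r^2I)^{-1}y,\qquad k_t(x,x')=k(x,x')-k(x,X)(K+r^2I)^{-1}k(X,x').$$
As in Maciazek (2026), GP-TS draws $f_{t+1}\sim\mathcal{GP}(\mu_t,\sigma_{t+1}^2k_t)$ and plays $x_{t+1}=\arg\max_\Omega f_{t+1}$. Ties are broken by a fixed measurable rule.

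The *standard schedule* of Chowdhury and Gopalan (2017) is
$$\sigma_t=B+M_\xi\sqrt{2\big(\gamma_{t-1}+1+\log(2/\delta_{\rm conf})\big)},\qquad \gamma_t=\max_{|X|=t}\tfrac12\log\det(I+r^{-2}K),$$
with constants $B,M_\xi>0$ and $\delta_{\rm conf}\in(0,1)$. It is known that
$$c\,t^{d/(2\nu+d)}\le\gamma_t\le C\,t^{d/(2\nu+d)}\log(2t), \tag{1}$$
see Vakili et al. (2021) and Appendix A. We call a schedule *admissible* if, for some $a<1/2$,
$$0<\sigma_t\le\sigma_{t+1}\le(1+C/t)\,\sigma_t,\qquad \sigma_t\le Ct^a.$$
Constant schedules and the standard schedule are admissible.

A *table* is a sequence of measurable functions $Y_t:\Omega\to[-M_Y,M_Y]$, fixed in advance, which supplies the responses $y_t=Y_t(x_t)$. Two tables are neighbours if they differ in one round. This is Table DP in the terminology of Azize and Basu (2024). The requirement is
$$\Pr\nolimits_Y[\mathcal E]\le e^{\varepsilon}\Pr\nolimits_{Y'}[\mathcal E]+\delta. \tag{2}$$

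**Definition 2.1.** Let $\varepsilon^{\rm path}_T(\delta)$ be the least $\varepsilon\ge0$ for which (2) holds for all neighbours and all events determined by $f_1,\dots,f_T$. Define $\varepsilon^{\rm act}_T(\delta)$ likewise, using $x_1,\dots,x_T$.

Maciazek's bound reads
$$\varepsilon_T^{\rm act}(\delta)\le\varepsilon_T^{\rm path}(\delta)\le C\big(\rho_T+\log(1/\delta)\big),\qquad\rho_T:=\sum_{t=2}^T\sigma_t^{-2}. \tag{3}$$
For the standard schedule, (1) gives $\rho_T=T^{2\nu/(2\nu+d)+o(1)}$.

## 3 A MATCHING LOWER BOUND FOR THE ACTIONS

**Theorem 3.1.** *Let $\nu>2$, $d\ge1$ and $r,M_Y>0$, and let the schedule be admissible. For every $\eta_0>0$ there is $\delta_0>0$ such that*
$$\varepsilon_T^{\rm act}(\delta_0)\ge T^{-\eta_0}\rho_T\qquad\text{for all large }T.$$
*The bound is witnessed by two tables that differ only in round 1 and do not depend on $T$. In particular, for the standard schedule and any $\delta_T\to0$ with $\log(1/\delta_T)\le T^{o(1)}$, both $\varepsilon_T^{\rm act}(\delta_T)$ and $\varepsilon_T^{\rm path}(\delta_T)$ equal $T^{2\nu/(2\nu+d)+o(1)}$.*

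By the usual conversion from Rényi DP, the same exponent is optimal at every fixed Rényi order $\alpha>1$. The theorem also limits what variance inflation can achieve. For $\sigma_t=t^a$, the loss is bounded when $a>1/2$, by (3), and polynomial when $0\le a<1/2$.

**The example.** Rescale so that $r=1$, and fix a small $\eta>0$. Put
$$b=\tfrac14+\eta,\quad\lambda=1-2b,\quad h_t=t^{-b},\quad A_t=\sqrt\lambda\,\sigma_{t+1}t^{2\eta},\quad u_t=\frac{A_t}{th_t^2},\quad\kappa_t=t\Big(\frac{A_{t+1}}{A_t}-1\Big).$$
We use the radial Hermite polynomials
$$H_2(\zeta)=|\zeta|^2-d,\qquad H_4(\zeta)=|\zeta|^4-2(d+2)|\zeta|^2+d(d+2).$$
After $t_0$ initial rounds, the table is
$$Y_{t+1}(x)=u_t\,w_t(x/h_t)\,\mathbf 1\{|x|\le h_t\log t\},\qquad w_t=-\frac{\kappa_t}{\Gamma_0}H_2-GH_4. \tag{4}$$
Here $\Gamma_0$ is a constant of the kernel and $G$ is a large constant.

**Why it leaks.** The $H_2$ term rewards the centre of the cloud of actions and penalises its rim. The GP extrapolates these small responses to a peak of curvature $A_t\gg\sigma_t$. The peak outgrows the sampling noise, so the actions remain approximately $\mathcal N(0,h_t^2I)$. The $H_4$ term steepens the peak when the cloud is too wide and flattens it when the cloud is too narrow. This feedback lets a fixed table control the algorithm without seeing its history.

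Since $\sum_th_t^4<\infty$, the actions never dilute the influence of the first response on the curvature. The width of the cloud is inversely proportional to that curvature. Changing the first response therefore changes the width by a relative amount of order $1/A_t$, and each action carries information of order $A_t^{-2}\asymp\sigma_t^{-2}t^{-4\eta}$. The proof is in Appendix B.

## 4 WHERE THE BOUND CAN BE IMPROVED

In this section the schedule is standard and $M_Y=B+M_\xi$.

**Stochastic responses.** Let $f_*$ have RKHS norm at most $B$, and let the $\xi_t$ be i.i.d., centred and bounded by $M_\xi$. Suppose $y_t=f_*(x_t)+\xi_t$ in all rounds except one round $j$, which uses an arbitrary function $Y_j$ or $Y_j'$ bounded by $M_Y$. The observer sees all paths and all $\xi_t$ with $t\ne j$. Let $\varepsilon_T^{\rm sto}(f_*,\delta)$ be the least $\varepsilon\ge0$ for which (2) holds for every $j$, $Y_j$ and $Y_j'$.

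**Theorem 4.1.** *Let $\nu,q>0$ and $d\ge1$. For all large $T$ and $\delta\ge T^{-q}$,*
$$\varepsilon_T^{\rm sto}(f_*,\delta)\le C\Big(T^{\frac{2\nu-d}{2\nu+d}}+\log^2T\Big).$$
*If $\nu>d/2$ and $f_*$ is not constant on $\Omega$, there are $c,\delta_0>0$ such that, for all large $T$,*
$$\varepsilon_T^{\rm sto}(f_*,\delta_0)\ge c\,T^{\frac{2\nu-d}{2\nu+d}}\log^{-4}T.$$

Here GP-TS explores each suboptimal region until its unscaled posterior variance is about $\sigma_t^{-2}$, and no further. A round therefore costs about $\sigma_t^{-4}$. The exponent is positive exactly when the regret bound $\tilde O(\gamma_T\sqrt T)$ of Chowdhury and Gopalan is sublinear.

**The exponential kernel.** The example (4) relies on bounded responses producing an unbounded posterior mean. When this is impossible, the improvement holds for every table.

**Theorem 4.2.** *Let $d=1$, $\nu=1/2$ and $q>0$. For all large $T$ and $\delta\ge T^{-q}$, we have $\varepsilon_T^{\rm path}(\delta)\le C\log^2T$.*

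In this case (3) gives $O(\sqrt T)$. Both theorems are proved in Appendix C.

## 5 DISCUSSION AND LIMITATIONS

Our results are asymptotic in $T$, with fixed ridge and exact maximisation. The constant $\delta_0$ in Theorem 3.1 comes from the probability of a prescribed opening sequence of actions and may be very small. The theorem thus rules out a better worst-case exponent, but does not give a practical attack at short horizons. We do not determine the worst-case exponent for $\nu\le2$ beyond Theorem 4.2, or the exponent of the action release under stochastic responses when $\nu>d/2$.

**Conclusions.** For $\nu>2$, Maciazek's exponent is the true worst-case exponent of GP-TS, and hiding the paths does not change it. Polynomial improvements are available under stochastic responses, and for the one-dimensional exponential kernel they hold in the worst case.

## References

Abbasi-Yadkori, Y. (2013). *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.

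Agrawal, S. and Goyal, N. (2013). Thompson sampling for contextual bandits with linear payoffs. *ICML.*

Azize, A. and Basu, D. (2024). Concentrated differential privacy for bandits. arXiv:2309.00557.

Banerjee, D., Ghosh, A., Chowdhury, S. R. and Gopalan, A. (2023). Exploration in linear bandits with rich action sets and its implications for inference. arXiv:2207.11597.

Borkar, V. S. (2002). On the lock-in probability of stochastic approximation. *Combinatorics, Probability and Computing* 11.

Chowdhury, S. R. and Gopalan, A. (2017). On kernelized multi-armed bandits. *ICML.*

Guo, W., Agrawal, K. K., Grover, A., Muthukumar, V. and Pananjady, A. (2022). Learning from an exploring demonstrator: optimal reward estimation for bandits. arXiv:2106.14866.

Han, E. and Scarlett, J. (2022). Adversarial attacks on Gaussian process bandits. *ICML.*

Hu, B. et al. (2025). Connecting Thompson sampling and UCB: towards more efficient trade-offs between privacy and regret. arXiv:2505.02383.

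Lai, T. L. and Robbins, H. (1982). Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3.

Maciazek, T. (2026). Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995.

Ou, T., Avella Medina, M. and Cummings, R. (2024). Thompson sampling itself is differentially private. arXiv:2407.14879.

Scarlett, J., Bogunovic, I. and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT.*

Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML.*

Tossou, A. and Dimitrakakis, C. (2018). On the differential privacy of Thompson sampling with Gaussian prior. arXiv:1806.09192.

Vakili, S., Khezeli, K. and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS.*

Whitehouse, J., Wu, Z. S. and Ramdas, A. (2023). On the sublinear regret of GP-UCB. arXiv:2307.07539.

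# Supplementary Materials

## A PRELIMINARIES

Replacing $(k,\sigma_t)$ by $(k/r^2,r\sigma_t)$, we assume $r=1$. The RKHS $\mathcal H$ on $\mathbb R^d$, with norm $\|\cdot\|$, is the Sobolev space of order $\nu+d/2$. In particular it contains $C_c^\infty$. Write
$$\phi(x)=k(\cdot,x),\quad s_t(x)^2=k_t(x,x),\quad f_{t+1}=\mu_t+\sigma_{t+1}Z_t,\quad\|g\|_t^2=\|g\|^2+\sum_{s\le t}g(x_s)^2.$$
The norm $\|\cdot\|_t$ has reproducing kernel $k_t$. Hence, given the history, every bounded linear functional $L$ satisfies
$$\operatorname{Var}(LZ_t)=\sup_{g\ne0}\,(Lg)^2/\|g\|_t^2. \tag{5}$$
The normal equation for the posterior mean is
$$\mu_t=\sum_{s\le t}\big(y_s-\mu_t(x_s)\big)\phi(x_s). \tag{6}$$
For $t\ge j$, changing $y_j$ by $\Delta$ adds $\Delta\,k_t(\cdot,x_j)$ to $\mu_t$. We also use the identity $\log\det(I+K)=\sum_{i<t}\log(1+s_i(x_{i+1})^2)$, which gives $\sum_{i<t}s_i(x_{i+1})^2\le C\gamma_t$ (Srinivas et al., 2010).

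A prior draw is the sum of $Z_t$ and an independent centred Gaussian process. Anderson's inequality and Fernique's theorem therefore give, uniformly over histories,
$$\Pr[\|Z_t\|_*>Cu]\le e^{-u^2}\qquad(u\ge1). \tag{7}$$
Here $\|\cdot\|_*$ is a Hölder norm of small order on $\Omega$, or the $C^2(\Omega)$ norm if $\nu>2$. Since $\mathcal H$ is dense in $C(\Omega)$, each path has full support. Each action thus falls in any given nonempty open subset of $\Omega$ with positive conditional probability.

Let $P,P'$ be the laws of the observer's view under two neighbours. Let $p_t,p_t'$ be the conditional laws of release $t$ given the same past. They are equivalent by the Cameron–Martin theorem. Put
$$\iota_t=-\log\int\sqrt{dp_t\,dp_t'}\ \ge\ \tfrac12\mathrm{TV}(p_t,p_t')^2.$$
When paths are released and $y_j$ changes by $\Delta$, we have $\iota_t=0$ for $t\le j$, and
$$\iota_{t+1}=\frac{\Delta^2s_t(x_j)^2}{8\sigma_{t+1}^2}\qquad(t\ge j). \tag{8}$$

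**Lemma A.1 (From rounds to transcripts).**

*(a) If $P[\sum_{t\le T}\iota_t\ge J]\ge p$ and $J\ge2\log(4/p)$, then (2) with $\delta=p/2$ requires $\varepsilon\ge J-\log(4/p)$.*

*(b) If paths are released and $P[\sum_{t\le T}\iota_t>J]\le\delta/2$, then (2) holds with $\varepsilon=8J+\log(2/\delta)$.*

*Proof.* Let $\mathcal L=\log dP/dP'$. Iterated conditioning gives $\mathbb E_P\exp(\sum\iota_t-\mathcal L/2)=1$. By Markov's inequality, $P[\mathcal L\ge J]\ge p-e^{-J/2}\ge3p/4$, while $P'[\mathcal L\ge J]\le e^{-J}$. This proves (a).

In (b), the increments of $\mathcal L$ are conditionally $\mathcal N(4\iota_t,8\iota_t)$, so $\mathbb E_P\exp(\mathcal L-8\sum\iota_t)=1$. Hence $P[\mathcal L>\varepsilon]\le\delta$, which implies (2). ∎

**Lemma A.2 (Local bounds).** *Let $0<\varrho\le1$, and let $N_t(x,\varrho)$ count the $s\le t$ with $|x_s-x|<\varrho$.*

*(a) We have $s_t(x)^{-2}\le C\varrho^{-2\nu}+N_t(x,\varrho)$.*

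*(b) The Gram matrix of $N$ points in a ball of radius $\varrho$ satisfies $\log\det(I+K)\le C\log(1+N)+CN\varrho^{2\nu}$.*

*Proof.* For (a), apply (5) to a smooth bump of height one and radius $\varrho$. Its squared norm is at most $C\varrho^{-2\nu}$.

For (b), split $g\in\mathcal H$ at frequency $1/\varrho$. By Cauchy–Schwarz in Fourier space, the high part is uniformly $O(\varrho^\nu\|g\|)$. The derivatives of the low part of order $n=\lfloor\nu\rfloor+1$ are $O(\varrho^{\nu-n}\|g\|)$. On the ball, $g$ is therefore within $C\varrho^\nu\|g\|$ of a Taylor polynomial of degree below $n$ that depends linearly on $g$. Consequently $K\preceq2K_1+2K_2$, where $K_1$ is a Gram matrix of bounded rank with bounded entries, and $K_2$ is a Gram matrix of trace at most $CN\varrho^{2\nu}$. Now use $\log\det(I+K)\le\log\det(I+2K_1)+2\operatorname{tr}K_2$. ∎

These bounds recover (1). Take $\varrho=t^{-1/(2\nu+d)}$. Covering $\Omega$ by $O(\varrho^{-d})$ balls and using (b) with Fischer's inequality gives the upper bound. By (a), any design of at most $t$ points leaves variance at least $c\varrho^{2\nu}$ somewhere, so the greedy design gives the lower bound. Szász's inequality for principal minors gives $t\gamma_{t+1}\le(t+1)\gamma_t$. The standard schedule is therefore admissible.

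## B PROOF OF THE LOWER BOUND

Let $\nu>2$ and $\beta=\min\{1/2,(\nu-2)/2\}$, so that $\mathcal H$ embeds in $C^{2,\beta}$. Fix $0<\eta<1/40$ with $5\eta\le\eta_0$ and $a+5\eta<1/2$. Then
$$\eta\le\kappa_t\le C,\qquad th_t^4=t^{-4\eta},\qquad(3+\beta)b<1,\qquad u_t\log^4t\to0.$$

### B.1 The shape of the peak

Let $\pi$ be the orthogonal projection onto $\{g\in\mathcal H:g(0)=0,\ \nabla g(0)=0\}$. For a symmetric matrix $R$, put
$$\Psi[R]=\sum_{i,j}R_{ij}\,\pi\,\partial_{ij}\phi(0),\qquad\Gamma R=\nabla^2\Psi[R](0).$$
The projection annihilates $\phi(0)$ and $\partial_i\phi(0)$, so Taylor expansion in $\mathcal H$ gives
$$\pi\phi(x)=\tfrac12\Psi[xx^\top]+O(|x|^{2+\beta}). \tag{9}$$

**Lemma B.1.** *The map $\Gamma$ acts as a positive scalar $\Gamma_0$ on multiples of $I$, and as a positive scalar on traceless symmetric matrices. For $R$ near $I/\Gamma_0$, we have $\Psi[R](x)\ge c|x|^2$ on $\Omega$.*

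*Proof.* We have $\langle\Gamma R,R'\rangle=\langle\Psi[R],\Psi[R']\rangle$. The derivative functionals at $0$ are linearly independent, so $\Gamma$ is positive definite. It commutes with orthogonal conjugation, which gives the first claim.

The Matérn kernel is a scale mixture $k(x,0)=k(0,0)\,\mathbb Ee^{-W|x|^2/2}$, where $W$ is inverse gamma with shape $\nu$. Hence
$$\frac{\Psi[I](x)}{k(0,0)}=|x|^2\,\mathbb E\big[W^2e^{-W|x|^2/2}\big]-d\operatorname{Cov}\big(W,e^{-W|x|^2/2}\big)\ge c|x|^2$$
on $\Omega$, because the covariance is nonpositive. The bound $|\Psi[R'](x)|\le C|R'||x|^2$ extends this to nearby $R$. ∎

### B.2 The state of the algorithm

Bars denote averages over $s\le t$, and we often drop the index $t$. Define
$$U_i=h^{-i}\,\overline{x^{\otimes i}}\quad(i=1,2,3),\qquad m=\bar y/u_t,$$
$$R=-\frac1{2A}\sum_{s\le t}(y_s-\bar y)x_sx_s^\top,\qquad\theta=\frac1{Ath^3}\sum_{s\le t}(y_s-\bar y)x_s.$$
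Write $\operatorname{tr}U_3=h^{-3}\overline{|x|^2x}$. We control three affine functions of these moments:
$$V=(U_1,\ U_2-I/\lambda,\ U_3,\ m),\qquad D=2(I-\Gamma R)+(I-\lambda U_2),$$
$$z=\lambda\theta+\tfrac12(\lambda\operatorname{tr}U_3-d\,U_1).$$
To first order, $z$ and $I+D$ will be the mean and covariance of the next rescaled action. All finite-dimensional norms are Euclidean.

Four constants are chosen in this order: $C_1$ large, $G$ large, $\tau$ small and $t_0$ large.

**The opening.** Let $t_0$ be a multiple of $2d+1$. Let $x_1^\circ,\dots,x_{t_0}^\circ$ cycle through the $2d$ points $\pm h_{t_0}\sqrt{(2d+1)/(2\lambda)}\,e_i$ and then the origin. For $s\le t_0$, let $Y_s$ be the constant $-2\lambda u_{t_0}/\Gamma_0$ if $x_s^\circ\ne0$, and the constant $4d\lambda u_{t_0}/\Gamma_0$ otherwise.

Together with (4), this defines $Y$, and $\sup|Y_t|\le M_Y/2$ when $t_0$ is large. Its neighbour has $Y_1'=Y_1+M_Y/2$. Below, the algorithm runs on $Y$.

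If the first actions are exactly $x_s^\circ$, then $U_2=I/\lambda$, $R=I/\Gamma_0$, and $U_1,U_3,m,\theta$ vanish. So $V,D,z$ vanish at time $t_0$. Fix a product neighbourhood $\mathcal O$ of this opening on which $|x_s|\le Ch_{t_0}$, $|x_1|\ge h_{t_0}$ and $|V|,|D|,|z|\le\tau/2$. The opening lies in $\mathcal O$ with positive probability.

A history of length $t\ge t_0$ is *trapped* if its opening lies in $\mathcal O$, if $|x_{s+1}|\le h_s\log s$ for $t_0\le s<t$, and if at time $t$
$$|V|\le C_1\tau,\qquad|D|\le\tau,\qquad|z|\le\tau.$$

**Notation for errors.**

- The constants in $C$, $c$ and $O(\cdot)$ do not depend on $C_1,G,\tau,t_0$.
- A term $o(1)$ tends to zero as $t_0\to\infty$, uniformly over $t\ge t_0$ and trapped histories.
- The symbol $\ell$ denotes a factor $C'\log^{C'}t$, with $C'$ independent of $t_0$.
- The symbol $\mathrm{err}$ denotes a term of size at most $C'\tau^2+o(1)$, with $C'$ independent of $\tau$ and $t_0$.

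By the order of the choices, $\mathrm{err}$ can be made an arbitrarily small multiple of $\tau$.

Every trapped history satisfies
$$\sum_s|x_s|^p\le\ell\,th^p\quad(0\le p\le3+\beta),\qquad\sum_s|x_s|^4=o(1),\qquad\sum_s|y_s-\bar y||x_s|^{2+\beta}=o(A). \tag{10}$$
The first two bounds use $pb<1<4b$. The third uses $|\bar y|\le u_t$, the identity $u_sh_s^2=A_s/s$, and $\sum_{s\le t}A_s/s\le CA_t$. The last inequality holds because $A_s\le A_t(s/t)^{2\eta}$.

Also, $S:=U_2-U_1U_1^\top=I/\lambda+O(C_1\tau)$, $N:=\Gamma R=I+O(C_1\tau)$ and $\theta=O(C_1\tau)$.

**Lemma B.2 (The next action).** *Condition on a trapped history and put $\zeta=x_{t+1}/h$. There are a Gaussian vector $\zeta^\circ$, with mean $z+\mathrm{err}$ and covariance $I+D+\mathrm{err}$, and an event $\mathcal G_t$ of probability at least $1-t^{-2}$ on which*
$$\zeta=(I+o(1))\zeta^\circ,\qquad|\zeta|\le\log t,\qquad\|f_{t+1}\|_{C^2(\Omega)}\le CA.$$

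*Proof.* *The mean.* Write $\mu_t(x)=\alpha+v\cdot x+\psi(x)$, where $|\psi(x)|\le C\|\mu_t\||x|^2$. Pair (6) with elements of $\mathcal H$ that agree on $\Omega$ with the constant $1$ and with the coordinate functions. This shows that the residuals $y_s-\mu_t(x_s)$ have sum and first moments $O(\|\mu_t\|)$. Rearranging,
$$\begin{aligned}\alpha&=\bar y-v\cdot\bar x-\overline{\psi(x)}+O(\|\mu_t\|/t),\\ th^2Sv&=\sum_s(y_s-\bar y)x_s-\sum_s\psi(x_s)(x_s-\bar x)+O(\|\mu_t\|).\end{aligned} \tag{11}$$
Put $A'=A+\|\mu_t\|$. By (10) and $th^3\ge1$, we get $|v|\le\ell A'h$ and $|\alpha-\bar y|\le\ell A'h^2$. Therefore
$$\sum_s|\mu_t(x_s)-\bar y||x_s|^2\le A'\Big(\ell\,th^4+C\sum_s|x_s|^4\Big)=o(A').$$
Applying $\pi$ to (6) and using (9) and (10) gives $\pi\mu_t=-A\Psi[R]+o(A')$. Moreover, $\|\mu_t-\pi\mu_t\|\le C(|\alpha|+|v|)=o(A')$. It follows that $A'=O(A)$ and
$$\mu_t=-A\Psi[R]+o(A)\quad\text{in }\mathcal H. \tag{12}$$

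Thus $\psi(x)=-\frac A2x^\top(N+o(1))x+O(A|x|^{2+\beta})$, where the matrix $o(1)$ does not depend on $x$. Substitute this into (11). The moments $U_i$ are bounded and $th^3\to\infty$, so
$$\frac v{Ah}=S^{-1}\Big(\theta+\tfrac12h^{-3}\,\overline{(x^\top Nx)(x-\bar x)}\Big)+o(1)=z+\mathrm{err}.$$

*The covariance.* Let $M=th^2S=\sum_s(x_s-\bar x)(x_s-\bar x)^\top$. If $g\in\mathcal H$ has $\nabla g(0)=v'$, then
$$(v'^\top Mv')^{1/2}\le\Big(\sum_sg(x_s)^2\Big)^{1/2}+C\|g\|\Big(\sum_s|x_s|^4\Big)^{1/2}\le(1+o(1))\|g\|_t.$$
Conversely, a smooth cutoff of $v'\cdot(x-\bar x)$ has $\|g\|_t^2\le v'^\top Mv'+C|v'|^2$. Since $th^2\to\infty$, (5) places $\operatorname{Cov}\nabla Z_t(0)$ between $(1\pm o(1))M^{-1}$.

Define $\zeta^\circ=N^{-1}\nabla f_{t+1}(0)/(Ah)$. Its mean is $z+\mathrm{err}$. Since $A^2th^4=\lambda\sigma_{t+1}^2$, its covariance is
$$N^{-1}(\lambda S)^{-1}N^{-1}+o(1)=I+D+\mathrm{err}.$$

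*The maximiser.* Let $\mathcal G_t$ be the event $\|Z_t\|_{C^2}+|\zeta^\circ|\le C\sqrt{\log t}$, which has the stated probability by (7). On this event, (12) gives $f_{t+1}/A=-\Psi[R]+o(1)$ in $C^2(\Omega)$. By Lemma B.1, $|x_{t+1}|=o(1)$, so the maximiser is interior. Hence
$$0=\nabla f_{t+1}(x_{t+1})=\nabla f_{t+1}(0)-A(N+o(1))x_{t+1},$$
which proves the remaining claims. ∎

### B.3 The trap persists

**Lemma B.3.** *Given any opening in $\mathcal O$, with probability at least $1/2$ the history is trapped for all $t\ge t_0$.*

*Proof.* Condition on a trapped history, and write $\Delta$ for the increment from $t$ to $t+1$. For any function $\varphi$, the sum $\sum_s(y_s-\bar y)\varphi(x_s)$ increases by $\frac t{t+1}(y_{t+1}-\bar y)(\varphi(x_{t+1})-\overline{\varphi(x)})$. On $\mathcal G_t$, with $w=w_t(\zeta)$, we therefore have
$$\begin{aligned}t\,\Delta U_i&=\zeta^{\otimes i}-(1-ib)U_i+o(1),\\ t\,\Delta m&=w-(\kappa_t+2b)m+o(1),\\ t\,\Delta R&=-\tfrac12(w-m)(\zeta\zeta^\top-U_2)-\kappa_tR+o(1),\\ t^{1-4\eta}\,\Delta\theta&=(w-m)(\zeta-U_1)+o(1).\end{aligned} \tag{13}$$
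In particular, the increments of $V,D,z$ are at most $t^{-3/4}$.

Let $\mathbb E_t$ denote conditional expectation with the indicator of $\mathcal G_t$ inserted, and let $\mathbb E_0$ denote expectation under $\mathcal N(0,I)$. Expand the Gaussian law in Lemma B.2 to first order. For polynomials $\varphi$ of degree at most six, with coefficients bounded in terms of $G$, this gives
$$\mathbb E_t\varphi(\zeta)=\mathbb E_0\Big[\varphi(\zeta)\Big(1+z\cdot\zeta+\tfrac12(\zeta^\top D\zeta-\operatorname{tr}D)\Big)\Big]+\mathrm{err}.$$
The polynomials $H_2$ and $H_4$ are even and orthogonal under $\mathbb E_0$ to all polynomials of lower degree. Gaussian integration by parts gives
$$\mathbb E_0[H_2\zeta\zeta^\top]=2I,\qquad\mathbb E_0\big[H_4\,\zeta\zeta^\top\,\tfrac12\zeta^\top D\zeta\big]=4(\operatorname{tr}D)I+8D=:\mathcal TD.$$
Consequently,
$$\mathbb E_tw=O(\tau)+\mathrm{err},\qquad\mathbb E_t[w\zeta]=-\frac{2\kappa_t}{\Gamma_0}z+\mathrm{err},$$
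$$\mathbb E_t[w\zeta\zeta^\top]=-\frac{2\kappa_t}{\Gamma_0}I-G\,\mathcal TD+O(\tau)+\mathrm{err}.$$
Insert these into (13). The constant terms in the drift of $R$ cancel, because $R=I/\Gamma_0+O(C_1\tau)$. We obtain
$$\begin{aligned}t\,\mathbb E_t\Delta V&=-Q_tV+O(\tau)+\mathrm{err},\\ t\,\mathbb E_t\Delta D&=-G\,\Gamma\mathcal TD+O(C_1\tau)+\mathrm{err},\\ t^{1-4\eta}\,\mathbb E_t\Delta z&=-(2\lambda\kappa_t/\Gamma_0)\,z+\mathrm{err},\end{aligned}$$
where $Q_t$ is diagonal with entries at least $1/8$. By Lemma B.1, $\Gamma\mathcal T$ is positive definite.

We now choose the constants. Take $C_1$ large for the first line, then $G$ large for the second, and then $\tau$ and $t_0$ so that $\mathrm{err}$ is negligible in all three. For each pair $(F,\varsigma)\in\{(V,C_1\tau),(D,\tau),(z,\tau)\}$ we then have
$$\langle F,\mathbb E_t\Delta F\rangle\le0\qquad\text{whenever }|F|\ge\varsigma/2.$$

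Freeze the state once the history ceases to be trapped, or just before a step at which $\mathcal G_t$ fails. Let
$$\Phi=\sum_{(F,\varsigma)}\big(|F|^2-\varsigma^2/4\big)_+^2.$$
This function vanishes at time $t_0$, and its gradient is Lipschitz on bounded sets. Its first-order drift is nonpositive, so each step increases its expectation by at most $Ct^{-3/2}$. An exit through one of the three bounds makes $\Phi\ge\tau^4/2$. The probability of ever freezing is thus at most $C\tau^{-4}t_0^{-1/2}+\sum_{t\ge t_0}t^{-2}\le1/2$. ∎

### B.4 Every trapped round leaks

**Lemma B.4.** *There are $t_1$ and $C_2$, which may depend on $t_0$, such that every trapped history of length $t\ge t_1$ has the following property. The conditional laws of $x_{t+1}$ under $Y$ and $Y'$ have total variation distance at least $1/(A_t\log^{C_2}t)$.*

*Proof.* Let $g=k_t(\cdot,x_1)$, so that $\|g\|\le C$. This is the posterior mean for the responses $(1,0,\dots,0)$. Applying (11) to these responses gives
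$$|\nabla g(0)|\le\ell h,\qquad|g(0)|\le\ell h^2. \tag{14}$$
By (6), $g=\phi(x_1)-\sum_sg(x_s)\phi(x_s)$. Applying $\pi$ as before yields
$$\|g-\pi\phi(x_1)\|\le\ell\,(h+th^4)+o(\|g\|).$$
For $t_1$ large in terms of $t_0$, the first term on the right is at most $|x_1|^3$. Then (9) gives $g=\frac12\Psi[x_1x_1^\top]+o(|x_1|^2)$. So $\nabla^2g(0)$ has a unit eigenvector $e$ whose eigenvalue $\omega$ satisfies $|\omega|\ge ch_{t_0}^2$.

From now on $t_0$ is fixed, and constants may depend on it. We have
$$\partial_eg(h\zeta)=\partial_eg(0)+h\omega\,e\cdot\zeta+O(|h\zeta|^{1+\beta}).$$
By Lemma B.2, $e\cdot\zeta$ lies within $1/20$ of any given number with probability at most $1/4$. After enlarging $t_1$, it follows that with probability at least $1/2$,
$$\mathcal G_t\text{ holds and }|\nabla g(x_{t+1})|\ge ch. \tag{15}$$

Given the same past actions, the two tables have supplied the same responses except in round 1. We can therefore couple the two paths as $f$ and $f+\tilde g$, where $\tilde g=M_Yg/2$. Let $x$ and $x'$ be their maximisers. Since $f(x')\le f(x)$, we always have
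$$\tilde g(x')-\tilde g(x)\ge(f+\tilde g)(x')-(f+\tilde g)(x)\ge0.$$
On (15), $\nabla f(x)=0$ and the Hessian of $f+\tilde g$ is bounded by $CA$. The gradient step $\nabla\tilde g(x)/(CA)$ stays in $\Omega$ and increases $f+\tilde g$ by at least $ch^2/A$. Hence $\tilde g(x')-\tilde g(x)\ge ch^2/A$ on (15).

By (14), $|\tilde g|\le L:=\ell h^2$ on the ball of radius $h\log t$. Let $\chi$ be $\tilde g$ clipped to $[-2L,2L]$. Clipping preserves order, so
$$4L\cdot\mathrm{TV}\ge\mathbb E\chi(x')-\mathbb E\chi(x)\ge\tfrac12\min\{L,\ ch^2/A\}.$$
This proves the claim. ∎

*Proof of Theorem 3.1.* By Lemma B.3, the history stays trapped forever with a probability $p>0$ that does not depend on $T$. Admissibility gives $\rho_T\ge cT^{1-2a}$. On the trapping event, Lemma B.4 therefore gives, for large $T$,
$$\sum_{t\le T}\iota_t\ge\sum_{t=t_1}^{T-1}\frac1{2A_t^2\log^{2C_2}t}\ge2T^{-5\eta}\rho_T.$$
The right side tends to infinity. Lemma A.1(a) proves the theorem with $\delta_0=p/2$, and (1) and (3) give its last assertion. ∎

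## C PROOFS OF THE IMPROVED BOUNDS

Here "with high probability" means with failure probability $O(T^{-q-1})$. Put $\Lambda=C\sqrt{\log T}$, $n=\lceil C\log^{1+2\nu/d}T\rceil$ and $\bar s_t=\max_\Omega s_t$.

For $t<T$, with conditional probability at least $1-T^{-q-2}$,
$$|Z_t(x)|\le\Lambda s_t(x)\qquad\text{for all }x\in\Omega. \tag{16}$$
Indeed, (5) shows that $s_t\ge c/\sqrt T$ and that $s_t$ is uniformly Hölder. A union bound over a net with $T^{O(1)}$ points, combined with (7), gives (16).

In the stochastic model, set $\xi_j=0$. The self-normalised bound of Abbasi-Yadkori (2013), in the form of Whitehouse et al. (2023, Theorem 1), states that with probability at least $1-\delta'$,
$$\sum_{s\le t}\xi_sg(x_s)\le M_\xi\|g\|_t\sqrt{2\gamma_t+2\log(1/\delta')}\qquad\text{for all }t\text{ and }g\in\mathcal H.$$
By (6), $\langle\mu_t-f_*,g\rangle_t=\sum_s(y_s-f_*(x_s))g(x_s)-\langle f_*,g\rangle$. Round $j$ contributes at most $2M_Y\|g\|_t$, and $\gamma_t\ge\log T$ for $t\ge n$. Hence, with high probability,
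$$\|\mu_t-f_*\|_t\le C\sigma_{t+1}\qquad(n\le t<T). \tag{17}$$
By (5), this implies
$$|\mu_t(x)|\le C_0\big(1+\sigma_{t+1}s_t(x)\big)\qquad(x\in\Omega,\ n\le t<T). \tag{18}$$

For $d=1$ and $\nu=1/2$, Maciazek (2026, Appendix B.1) proves that $\sup|\mu_t|\le M_Y$ for every design and all responses bounded by $M_Y$. So (18) then holds for every table.

**Lemma C.1 (Uniform exploration).** *In either setting, with high probability,*
$$\bar s_t^{\,2}\le C\big(\sigma_{t+1}^{-2}+\Lambda^2\gamma_t/t\big)\qquad(2n\le t<T).$$

*Proof.* Suppose that at time $i$ the bound (18) holds and $\sigma_{i+1}\bar s_i\ge1$. With a fixed probability $2p_0>0$, the value of $Z_i$ at a maximiser of $s_i$ exceeds $(3C_0+1)\bar s_i$. In that case $\max f_{i+1}\ge C_0+\sigma_{i+1}\bar s_i$. On the other hand, (16) gives $f_{i+1}(x)\le C_0+2\Lambda\sigma_{i+1}s_i(x)$. So, with conditional probability at least $p_0$,
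$$s_i(x_{i+1})\ge\bar s_i/(2\Lambda).$$
Call $i$ a success if this inequality holds or the supposition fails. By Azuma's inequality, except with probability $e^{-ct}$, at least $p_0t/4$ of the indices in $[t/2,t)$ are successes.

If $\sigma_{\lceil t/2\rceil}\bar s_t<1$, the claim follows from admissibility. Otherwise, on the event (18), the supposition holds throughout $[t/2,t)$, because $\bar s_i$ is nonincreasing. Then
$$\frac{p_0t}4\cdot\frac{\bar s_t^{\,2}}{4\Lambda^2}\le\sum_{i<t}s_i(x_{i+1})^2\le C\gamma_t.$$
A union bound over $t\ge2n$ finishes the proof. ∎

*Proof of Theorem 4.2 and of the upper bound in Theorem 4.1.* Combine (8), Lemma C.1 and $\sigma_{t+1}^2\ge c\gamma_t$. With high probability,
$$\sum_{t\le T}\iota_t\le C\Big(\rho_{2n}+\sum_{t\le T}\sigma_t^{-4}+\Lambda^2\sum_{t\le T}\frac1t\Big)\le C\Big(T^{\frac{2\nu-d}{2\nu+d}}+\log^2T\Big).$$
The last step uses (1). In particular $\rho_{2n}\le C\log^{2\nu/d}T$, which is absorbed by the power of $T$ when $\nu>d/2$ and by $\log^2T$ otherwise. Now apply Lemma A.1(b). ∎

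*Proof of the lower bound in Theorem 4.1.* Take $j=1$, $Y_1=0$ and $Y_1'=M_Y$. Let $4\omega=\max_\Omega f_*-\min_\Omega f_*>0$, and define the subsets of $\Omega$
$$\Omega^+=\{f_*>\max f_*-\omega\},\qquad\Omega^-=\{f_*<\max f_*-3\omega\}.$$
Let $n'=\lceil\log^{C_3}T\rceil$ with $C_3$ large. The following statements hold with high probability for all $n'\le t<T$.

*Every path has a nearly optimal maximum.* Since $\nu>d/2$, Lemma C.1 and (1) give $\bar s_t\le C/\sigma_{t+1}$. By Lemma A.2(a), every ball of radius $C'\sigma_{t+1}^{-1/\nu}$ centred in $\Omega$ contains at least $c\sigma_{t+1}^2$ past actions. Hence $\Omega^+$ contains $N^+\ge c\sigma_{t+1}^{2+d/\nu}$ of them.

Let $L$ average a function over these actions, so that $|Lg|\le\|g\|_t/\sqrt{N^+}$. By (5), (17) and a Gaussian tail bound,
$$|L(f_{t+1}-f_*)|\le2\Lambda\sigma_{t+1}/\sqrt{N^+}\le\omega.$$
Thus $\max f_{t+1}\ge\max f_*-2\omega$.

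*Poor regions are visited only while uncertain.* If $x_{t+1}\in\Omega^-$, it follows that $f_{t+1}-f_*\ge\omega$ at $x_{t+1}$. By (16) and (17),
$$s_t(x_{t+1})\ge\vartheta:=\omega/(2\Lambda\sigma_T).$$

*The first response stays influential.* With a probability $2p>0$ independent of $T$, the action $x_1$ lies in a fixed compact subset of $\Omega^-$. Put $\varrho=c\,\vartheta^{1/\nu}$, and let $N$ count the actions after round $n'$ within distance $\varrho$ of $x_1$. For large $T$ they all lie in $\Omega^-$. Each had variance at least $\vartheta^2$ when played, and discarding the other observations can only increase that variance. Lemma A.2(b) gives
$$N\log(1+\vartheta^2)\le C\log T+CN\varrho^{2\nu}.$$
For small $c$, this implies $N\le C\vartheta^{-2}\log T$. By Lemma A.2(a),
$$s_T(x_1)^{-2}\le C\varrho^{-2\nu}+N+n'\le C\sigma_T^2\log^2T.$$
Since $s_t(x_1)\ge s_T(x_1)$ for $t\le T$, (8) and (1) show that, with probability at least $p$,
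$$\sum_{t\le T}\iota_t\ge\frac{cT}{\sigma_T^4\log^2T}\ge c\,T^{\frac{2\nu-d}{2\nu+d}}\log^{-4}T.$$
Lemma A.1(a) completes the proof with $\delta_0=p/2$. ∎
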